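# Average Stretch on Parallel Machines: Additive Guarantees and Arbitrary Speeds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online preemptive scheduling for average stretch, with job sizes known on arrival and no resource augmentation. On identical machines we show that the offline optimum can be matched up to an *additive* constant, which is $2.5$ with migration and $5.33$ without. The resulting competitive ratios, $3.5$ and $6.33$, improve the ratios $9.82$ and $17.32$ of Chekuri, Khanna and Zhu. We also show that the ratio of SRPT on $m$ identical machines lies between $3-1/m$ and $5.5$. For related machines of arbitrary speeds we give a non-migratory algorithm whose competitive ratio is an absolute constant. All the algorithms are deterministic and are compared with an optimum that may migrate jobs.

## 1. INTRODUCTION

The *stretch* of a job is the time it spends in the system divided by its size. Total stretch is unusual among flow time measures because it can be handled online on parallel machines. The best competitive ratio there is logarithmic for total flow time [13] and at least polynomial for weighted flow time [6], but it is constant for total stretch.

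Muthukrishnan et al. [16] proved this for the shortest remaining processing time rule (SRPT). Their ratio is 2 on one machine and 14 on identical machines (quoted as 13 in [6]). Becchetti et al. [4] obtained 37 without migration. Chekuri, Khanna and Zhu [6] then treated stretch as a case of weighted flow time, and obtained $9.82$ with migration and $17.32$ without. We know of no better published figures.

The non-migratory analysis in [6] ends with the bound $4\,\mathrm{OPT}+15n$, where $n$ is the number of jobs. The two terms behave very differently. The second adds a fixed amount to the average stretch. The first adds an amount that grows without limit as the system becomes congested. This suggests two questions.

- Is the factor on OPT needed? That is, can an online scheduler stay within a fixed *distance* of the optimal average stretch, even if it never migrates a job?
- The term in $n$ arises because processing a job costs exactly one unit of stretch on any machine. Does a constant ratio survive when the machines have different speeds?

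The single-machine analysis in [16] is of the additive kind. For parallel machines we have not seen either question raised. We answer both in the affirmative.

**Results:** On identical machines we prove the following bounds on total stretch.

| Algorithm | Migration | Total stretch at most | Ratio | Earlier ratio |
|---|---|---|---|---|
| Greedy | yes | $\mathrm{OPT}+2.5n$ | 3.5 | 9.82 (any algorithm) |
| SRPT | yes | $\mathrm{OPT}+4.5n$ | 5.5 | 13–14 (SRPT) |
| Guarded Stacks | no | $\mathrm{OPT}+5.33n$ | 6.33 | 17.32 (any algorithm) |

Greedy runs the jobs with the smallest ratio of remaining work to weight. It is the rule that [6] rejects for general weights because its ratio is unbounded. We also show that neither Greedy nor SRPT is better than $(3-1/m)$-competitive on $m$ machines. So the worst-case ratio of Greedy over all $m$ lies between 3 and 3.5.

For related machines we give a non-migratory algorithm whose ratio is independent of the number of machines, their speeds and the job sizes. To our knowledge this is the first constant ratio in that setting without resource augmentation, even with migration allowed. The constant is large and we have not optimized it.

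**Related Work:** On one machine, Legrand et al. [12] proved a lower bound of about $1.19$ for deterministic algorithms, so the additive loss cannot be zero. They also proved a lower bound of 2 for Greedy, and our lower bound builds on their construction. For general weights on one machine, logarithmic ratios are known [3] and constant ones are impossible even with randomization [15].

On related machines, Garg and Kumar [7, 8] obtained polylogarithmic ratios for total flow time. From them we take the idea that jobs should wait before being committed to a slow machine. Turning on a slow server according to queue length goes back at least to Lin and Kumar [14]. With extra speed, constant ratios are known even for weighted flow time on unrelated machines [5, 1].

Comparing the remaining work of two schedules below a size threshold is standard [13, 2, 6, 10]. Integrating over a continuum of thresholds is an idea we take from the queueing analysis of Scully et al. [17]. Proposition 2 is the mean busy time bound [9], and Lemma 2.3 is the rate-latency argument of network calculus [11].

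**Model:** Job $j$ has a release time $r_j\ge 0$ and a size $p_j>0$, which is revealed at $r_j$. The machines have speeds $s_1\ge\dots\ge s_m>0$, and they are *identical* if all speeds are 1. Jobs may be preempted, and a job uses at most one machine at a time. A schedule is *non-migratory* if each job uses only one machine.

Job $j$ is *alive* from $r_j$ until its completion time $C_j$, and $\rho_j(t)$ is its remaining work. Its flow time is $F_j=C_j-r_j$ and its *weight* is $1/p_j$. The total stretch $\sum_j F_j/p_j$ equals the time integral of the total weight of the alive jobs. OPT is the least total stretch of an offline schedule with migration. A star marks the quantities of a fixed optimal schedule.

At any instant, completions and releases are handled before scheduling decisions. Quantities at time $t$ refer to the state after all events at $t$.

**Organization:** Section 2 treats identical machines with migration, including the lower bound. Section 3 removes migration, and Section 4 treats related machines.

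## 2. IDENTICAL MACHINES WITH MIGRATION

For a real $x>0$, call a job *$x$-small* if its size is at most $x$. We use the following notation.

- $L_x$ is the total size of all $x$-small jobs.
- $A_x[a,t]$ is the total size of those released in $[a,t]$, and similarly for half-open intervals.
- $V^*_x(t)$ is the remaining work of the alive $x$-small jobs in the optimal schedule. It is zero for $t<0$.

For a nonnegative quantity $f_x(t)$, put
$$\langle f\rangle=\int_0^\infty\!\!\int_0^\infty \frac{2}{x^3}\,f_x(t)\,dx\,dt .$$
We repeatedly use the identities
$$\int_y^\infty\frac{2}{x^3}\,dx=\frac1{y^2},\qquad \int_0^\infty\frac{2}{x^3}\,xL_x\,dx=\sum_j p_j\cdot\frac2{p_j}=2n. \tag{1}$$
On identical machines every job has stretch at least 1, so $\mathrm{OPT}\ge n$.

### 2.1 Algorithm Description

Both rules give each alive job a *key*. They run the $m$ jobs of smallest key, or all jobs if fewer are alive. Ties favor running jobs and are otherwise arbitrary.

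- SRPT uses the key $\rho_j(t)$.
- Greedy uses the key $\sqrt{p_j\rho_j(t)}$.

In both cases the key starts at $p_j$, is never below $\rho_j(t)$, decreases while the job runs, and is constant while it waits. The set of running jobs therefore changes only at releases and completions.

**Intuition:** The factor on OPT in [6] comes from rounding sizes into groups. We avoid it by using every real number as a threshold. Under Greedy, the weight of a job is exactly its remaining work divided by the square of its key. By (1), the waiting weight is then an integral of the waiting work below each threshold, with no loss.

### 2.2 Analysis

The machines do at most $m$ units of work per unit time, which gives the following.

PROPOSITION 1. *For $a\le t$, $\;A_x[a,t]-m(t-a)\le V_x^*(t)$.*

PROPOSITION 2. $\langle V^*\rangle\le \mathrm{OPT}-n/2$.

PROOF. By (1), $\langle V^*\rangle=\sum_j p_j^{-2}\int_{r_j}^{C_j^*}\rho_j^*(t)\,dt$. We have $\rho_j^*(t)\le\min\{p_j,\,C_j^*-t\}$ and $F_j^*\ge p_j$. So the integral is at most $p_jF_j^*-p_j^2/2$. □

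Let $R_x(t)$ be the remaining work of the *waiting* jobs of key at most $x$. When $R_x(t)>0$, let $a$ be the earliest time such that $R_x>0$ throughout $[a,t]$. Relative to $x$ and $t$, we distinguish two kinds of jobs.

- A job is *old* if it was released before $a$, is alive at $a$, and has key at most $x$ at $a$.
- A job is *new* if it is $x$-small and is released in $[a,t]$.

LEMMA 2.1. *Under either rule there are at most $m$ old jobs, each with $\rho_j(a)\le x$. Throughout $[a,t]$, all $m$ machines run old or new jobs, and every alive job of key at most $x$ is old or new.*

PROOF. Just before $a$, no waiting job had key at most $x$. Waiting does not change a key, so every old job was running just before $a$. Hence there are at most $m$ of them. The remaining work of each is at most its key.

At every time in $[a,t]$ some job of key at most $x$ waits, so all machines run jobs of key at most $x$. A job that is neither old nor new has key above $x$ when it is first alive in this interval. It therefore does not run in the interval, and it keeps its key. □

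LEMMA 2.2. *Under Greedy, for all $x$ and $t$,*
$$R_x(t)\le V_x^*(t)+\sum_{j\text{ running at }t}\bigl(\min\{x,\,x^2/p_j\}-\rho_j(t)\bigr)^+ .$$

PROOF. Assume $R_x(t)>0$. By Lemma 2.1 and Proposition 1,
$$R_x(t)+\sum_{j\text{ running at }t}\rho_j(t)=\sum_{j\text{ old}}\rho_j(a)+A_x[a,t]-m(t-a)\le\sum_{j\text{ old}}\rho_j(a)+V^*_x(t).$$
Suppose that $b$ of the $m$ jobs running at $t$ have size above $x$. These jobs are old, so each satisfies $p_j\rho_j(a)\le x^2$. There are at most $m-b$ other old jobs, each with $\rho_j(a)\le x$, and exactly $m-b$ running jobs are $x$-small. Thus
$$\sum_{j\text{ old}}\rho_j(a)\le\sum_{j\text{ running at }t}\min\{x,\,x^2/p_j\},$$
and the lemma follows. □

THEOREM 1. *On any number of identical machines, Greedy has total stretch at most $\mathrm{OPT}+2.5n$. In particular it is $3.5$-competitive.*

PROOF. A waiting job contributes $\rho_j/(p_j\rho_j)=1/p_j$ to $\int 2x^{-3}R_x(t)\,dx$. Each job accumulates exactly one unit of stretch while running. So the total stretch is $n+\langle R\rangle$.

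We integrate Lemma 2.2. While a job of size $p$ runs, its remaining work falls from $p$ to 0 at unit rate. The time integral of its term is therefore
$$\int_0^p\bigl(\min\{x,x^2/p\}-\rho\bigr)^+d\rho=\begin{cases}x^4/(2p^2)&\text{if }x\le p,\\ xp-p^2/2&\text{if }x\ge p.\end{cases}$$
Integrated against $2x^{-3}$, the first range gives $1/2$ and the second gives $3/2$. Hence $\langle R\rangle\le\langle V^*\rangle+2n$, and Proposition 2 finishes the proof. □

For SRPT the same calculation would diverge at small $x$, because a very large job can hold up $x$-small jobs for $x$ time units. The next lemma avoids this by comparing with the optimum at an earlier time. It is used again in Section 3.

LEMMA 2.3. *Let $\lambda>0$. Suppose that whenever $f_x(t)>0$ there is an $a\le t$ with*
$$f_x(t)\le A_x[a,t]-m(t-a-\lambda x)^+ .$$
*Then $\langle f\rangle\le\mathrm{OPT}+(2\lambda-\tfrac12)n$.*

PROOF. Put $u=t-\lambda x$. We claim that $f_x(t)\le V_x^*(u)+A_x(u,t]$. This is immediate if $a>u$. If $a\le u$, the hypothesis reads
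$$f_x(t)\le \bigl(A_x[a,u]-m(u-a)\bigr)+A_x(u,t],$$
and Proposition 1 applies. Since $\int A_x(t-\lambda x,t]\,dt=\lambda xL_x$, identity (1) gives $\langle f\rangle\le\langle V^*\rangle+2\lambda n$. Now apply Proposition 2. □

THEOREM 2. *On any number of identical machines, SRPT has total stretch at most $\mathrm{OPT}+4.5n$. In particular it is $5.5$-competitive.*

PROOF. A waiting job contributes $1/\rho_j\ge1/p_j$ to $\int2x^{-3}R_x(t)\,dx$, so the total stretch is at most $n+\langle R\rangle$. Split $R=R^{\rm old}+R^{\rm new}$ according to the kind of job.

The old jobs receive at most $mx$ work during $[a,t]$, and all other work goes to new jobs. So $R^{\rm new}$ satisfies Lemma 2.3 with $\lambda=1$, and $\langle R^{\rm new}\rangle\le\mathrm{OPT}+1.5n$.

There are at most $m$ old jobs and exactly $m$ running jobs. So the number of waiting old jobs is at most the number of running new jobs. Hence $R_x^{\rm old}(t)$ is at most $x$ times the number of running $x$-small jobs. Its time integral is at most $xL_x$, and $\langle R^{\rm old}\rangle\le2n$ by (1). □

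### 2.3 A Lower Bound for Greedy and SRPT

One instance serves for both rules. Say that the algorithm is in *state* $(p,\rho)$, where $0<\rho<p$, if its alive jobs are:

- $m$ *front* jobs, each of size $p$ with remaining work $\rho$;
- some unprocessed *tail* jobs, each of size at least $p$.

Under either rule the key of a front job lies in $[\rho,(p+\rho)/2)$.

Release $m$ jobs of a large size $H$ at time 0. At time $H-1$ the state is $(H,1)$. A reference schedule postpones these $m$ jobs to the very end. The instance continues with moves of two kinds. By the end of each move, the reference schedule has finished all jobs released in that move.

*Renewal.* Take $q\in[(p+\rho)/2,\,p]$ smaller than every tail size. Release $m$ jobs of size $q$ and let $q$ time units pass. The algorithm finishes the front and then runs the new jobs, reaching state $(q,\rho)$. The reference schedule runs the new jobs at once. The choice $q=(p+\rho)/2$ is always allowed, so repeated renewals bring $p$ arbitrarily close to $\rho$.

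*Shedding* (for $m\ge2$ and $p<2\rho$). Release one job of size $p$ and $m(m-1)$ short jobs of size $p/m<\rho$, and let $p$ time units pass. The algorithm spends time $(m-1)p/m$ on the short jobs and then $p/m$ on the front. It reaches state $(p,\rho-p/m)$ with one more tail job, of size $p$. The reference schedule puts the long job on one machine and the short jobs on the others.

Perform $\ell$ sheddings, with $\ell=0$ if $m=1$. Before each of them, and again at the end, renew at least once and until $p\le(1+\delta)\rho$. As $\delta\to0$, each shedding multiplies $\rho$ by $1-1/m$. So the ratios of the final $p$ to the tail sizes tend to $(1-1/m)^i$ for $i=1,\dots,\ell$.

Finish with $T$ renewals with $q=p$. During each of them the algorithm accumulates stretch
$$\frac{m\rho}{p}+m+\sum_{j\text{ in the tail}}\frac p{p_j}.$$
For large $\ell$ and small $\delta$ this is arbitrarily close to $m+m+(m-1)$. The reference schedule accumulates $m+mp/H$, which is arbitrarily close to $m$ for large $H$. All its other costs are independent of $T$. Letting $T\to\infty$ gives the following.

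THEOREM 3. *For every $m\ge1$, the competitive ratios of Greedy and of SRPT for total stretch on $m$ identical machines are at least $3-1/m$.*

## 3. IDENTICAL MACHINES WITHOUT MIGRATION

### 3.1 Algorithm Description

As in [2, 6], unassigned jobs wait in a central *pool*. Each machine keeps its jobs on a stack and runs the top one. Our algorithm, *Guarded Stacks*, differs in its rule for admitting a job to a stack.

Fix $\gamma>1$. For a job $j$ on a stack, let $h_j(t)$ be the total remaining work of $j$ and the jobs above it. A machine *accepts* the size $q$ if its stack is empty, or if both of the following hold.

1. The top job has size at least $\gamma q$.
2. Every job $j$ on the stack satisfies $h_j(t)+q\le p_j$.

Released jobs enter the pool. Whenever some machine accepts the size of a smallest pool job, that job is pushed onto such a machine. This is repeated until no further push is possible.

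**Intuition:** Rule 1 keeps the weight of a stack close to the weight of its top job. Rule 2 maintains the invariant $h_j\le p_j$, which limits how much committed work can stand in the way of a pool job. Rule 2 itself causes little delay, because each unit of work done on a stack opens a unit of room for every job still on it.

### 3.2 Analysis

LEMMA 3.1. *The jobs accumulate stretch at most $\gamma n/(\gamma-1)$ while on stacks.*

PROOF. By Rule 1, sizes grow by a factor of at least $\gamma$ down a stack. So its weight is at most $\gamma/(\gamma-1)$ times that of the running job. The weight of the running jobs integrates to $n$. □

Let $Q_x(t)$ be the total size of the $x$-small jobs in the pool. By (1), the stretch accumulated in the pool is exactly $\langle Q\rangle$.

LEMMA 3.2. *If $Q_x(t)>0$, then $Q_x(t)\le A_x[a,t]-m(t-a-\gamma x)^+$ for some $a\le t$.*

PROOF. Let $a$ be the earliest time such that $Q_x>0$ throughout $[a,t]$. Just before $a$ the pool had no $x$-small job. Every job pushed during $[a,t]$ was a smallest pool job, so it is $x$-small and was released in $[a,t]$. Thus $Q_x(t)$ equals $A_x[a,t]$ minus the total size pushed during $[a,t]$.

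Call a job *old* if it was pushed before $a$. No machine is idle during $[a,t]$. It therefore suffices to show that each machine spends at most $\gamma x$ of this interval on old jobs.

Suppose a machine runs an old job at a time $\tau\in[a,t]$, having spent time $z$ on old jobs since $a$. All jobs on its stack at $\tau$ are old. Let $j$ be any of them. The work $z$ went to $j$ and to old jobs above it, and every job pushed onto this stack since $a$ is finished. So
$$h_j(\tau)=h_j(a^-)-z\le p_j-z. \tag{2}$$
At time $\tau$ the machine refuses some size $q\le x$. There are two cases.

- Rule 1 fails. Applying (2) to the top job $j$ gives $z\le p_j<\gamma q\le\gamma x$.
- Rule 2 fails for some job $j$. Then (2) gives $z\le p_j-h_j(\tau)<q\le x$.

So the machine runs an old job only while $z<\gamma x$. □

THEOREM 4. *On any number of identical machines, Guarded Stacks with $\gamma=1+1/\sqrt2$ has total stretch at most $\mathrm{OPT}+(\frac52+2\sqrt2)\,n<\mathrm{OPT}+5.33n$. In particular it is $6.33$-competitive.*

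PROOF. By Lemmas 2.3, 3.1 and 3.2, the total stretch is at most
$$\mathrm{OPT}+\Bigl(2\gamma-\frac12+\frac{\gamma}{\gamma-1}\Bigr)n .$$
Here $2\gamma=2+\sqrt2$ and $\gamma/(\gamma-1)=1+\sqrt2$. □

## 4. RELATED MACHINES

Processing a job on machine $k$ now costs $1/s_k$ units of stretch, so slow machines must be used sparingly. They cannot be ignored either. The optimum can use them once to remove a backlog, after which a long stream of jobs keeps the fast machines full. An algorithm that avoids the slow machines carries that backlog for the whole stream.

### 4.1 Algorithm Description

Job $j$ belongs to *group* $g(j)=i\in\mathbb Z$ if $2^{i-1}<p_j\le2^i$. Released jobs enter a pool, and $q_i(t)$ is the number of pool jobs of group $i$. Each machine $k$ has an account $c_{k,i}$ for each group $i$, initially zero. The algorithm *Credit* follows four rules.

1. Machine $k$ *watches* the smallest group $i$ with $q_i\ge k$, if there is one.
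2. While $k$ watches $i$, the account $c_{k,i}$ grows at rate $s_k$, whatever the machine is processing.
3. When $k$ watches $i$ and $c_{k,i}=2^i$, the earliest pool job $j$ of group $i$ is assigned to $k$, and $c_{k,i}$ decreases by $p_j$. Simultaneous assignments are made one at a time, with the watched groups updated after each.
4. Each machine runs an assigned job of the smallest group it holds. Within a group it follows the order of assignment.

The algorithm is non-migratory, and $0\le c_{k,i}\le2^i$ at all times. Machine 1 earns credit whenever the pool is nonempty, so every job is eventually assigned.

**Intuition:** A machine must earn a job before receiving it. Time spent on a slow machine is thus paid for by waiting that has already occurred. Credit is never discarded, so a persistent backlog draws on the full speed of every machine that watches it, up to a bounded balance.

### 4.2 Analysis

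Put $s_k=0$ for $k>m$, and let $S(k)=s_1+\dots+s_k$. Any $N$ jobs are processed at a total rate of at most $S(N)$. Since the speeds are nonincreasing,
$$S(N)-S(k)\le s_k\,(N-k)\qquad\text{for all integers }N\ge0,\ k\ge1. \tag{3}$$

Fix a group $i$ and let $x=2^i$. The $x$-small jobs are those in groups at most $i$. On each machine, the accounts of these groups hold at most $2x$ in total.

Let $Q(t)$ be the total size of the $x$-small jobs in the pool. Let $N^*(t)$ be the number of $x$-small jobs alive in the optimal schedule, and let $V^*_x(t)$ be their remaining work. Put
$$\Phi=\int N^*(t)\,dt=\sum_{j:\,g(j)\le i}F_j^*,\qquad \Delta(t)=Q(t)-V_x^*(t).$$
Then $\Delta(t)$ is the work the optimum has done on $x$-small jobs, minus the total size of the $x$-small jobs assigned so far. It starts and ends at 0. It is continuous and nondecreasing except for finitely many downward jumps.

LEMMA 4.1. *Let $k\ge1$ and $a<b$. If $\Delta\ge2xk$ throughout $[a,b)$, then*
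$$\Delta(b^-)-\Delta(a)\le s_k\int_a^b\bigl(N^*(t)-k\bigr)\,dt+2xk .$$

PROOF. If every group at most $i$ had fewer than $k$ pool jobs, we would have $Q\le2x(k-1)$. But $Q\ge\Delta\ge2xk$. So each of the machines $1,\dots,\min\{k,m\}$ watches a group at most $i$ at every time in $[a,b)$.

Together these machines earn $S(k)(b-a)$ for such groups, and at most $2xk$ of it stays unspent. The rest pays for assigned $x$-small jobs. Meanwhile the optimum does at most $\int_a^bS(N^*(t))\,dt$ work on $x$-small jobs. Subtract and apply (3). □

When $s_k$ is tiny, Lemma 4.1 allows a large $\Delta$ to decay very slowly. It also shows that building up such a $\Delta$ was expensive for the optimum. The next proof matches each decay with a build-up.

LEMMA 4.2. $\int q_i(t)\,dt\le146\,\Phi$.

PROOF. Define a *level* $h(t)\in\{1,2,4,\dots\}$, initially 1. The level doubles when $\Delta$ reaches $8xh$. It halves, repeatedly if necessary, when $h\ge2$ and $\Delta<2xh$.

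The changes cut time into finitely many *phases*, some possibly of length zero. A phase is *rising* if it ends with a doubling and *falling* if it ends with a halving. We record three facts.

- A phase of level $h$ starts with $\Delta\le4xh$.
- During a phase of level $h$ we have $\Delta\le8xh$, and also $\Delta\ge2xh$ if $h\ge2$.
- The final level is 1. So for each $h$ there are equally many rising phases of level $h$ and falling phases of level $2h$.

For a phase $I$, write $\Phi_I=\int_IN^*(t)\,dt$.

In a rising phase $I$ of level $h$, the value of $\Delta$ increases by at least $4xh$. If $h\ge2$, Lemma 4.1 with $k=h$ shows that $s_h>0$ and
$$h|I|+\frac{2xh}{s_h}\le\Phi_I . \tag{4}$$
If $h=1$, the optimum does at least $4x$ work on $x$-small jobs during $I$, at a rate of at most $s_1N^*$. So (4) holds with the term $h|I|$ omitted.

Now let $I=[a,b)$ be a falling phase of level $2h$. A rising phase of level $h$ came before it, so $s_h>0$. If $a<b$, then $\Delta(a)\le8xh$ and $\Delta(b^-)\ge4xh$. Lemma 4.1 with $k=h$ gives $-4xh\le s_h(\Phi_I-h|I|)+2xh$, that is,
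$$2h|I|\le2\Phi_I+\frac{12xh}{s_h}. \tag{5}$$
This also holds if $a=b$.

Charge the last term of (5) to a distinct rising phase of level $h$, and use six times (4) for that phase. Summing over all phases gives
$$\int_{\{t:\,h(t)\ge2\}}h(t)\,dt\le 2\sum_{I\text{ falling}}\Phi_I+6\sum_{I\text{ rising}}\Phi_I\le6\Phi .$$

It remains to treat level 1. Whenever $Q>0$, machine 1 earns credit for a group at most $i$. Its total earnings for a nonempty group $i'$ are at most the total size of that group plus $2^{i'}$. This is at most three times the size of the group. Since $F_j^*\ge p_j/s_1$, the set of times with $Q>0$ has measure at most $3\Phi$.

Finally, $Q=V_x^*+\Delta\le xN^*+8xh$. Integrating over the times with $Q>0$ gives
$$\int Q(t)\,dt\le x\Phi+8x(6\Phi+3\Phi)=73x\Phi .$$
Each job of group $i$ has size above $x/2$, so $q_i\le2Q/x$. □

The next two lemmas account for the jobs after they leave the pool.

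LEMMA 4.3. *The total machine time spent on jobs of group $i$ is at most $\int q_i(t)\,dt$.*

PROOF. Accounts are nonnegative, so the time machine $k$ spends on group $i$ is at most the time for which it watches group $i$. At time $t$, only machines with $k\le q_i(t)$ can watch group $i$. □

LEMMA 4.4. *A machine never holds more than four unfinished jobs of one group.*

PROOF. Let $x=2^i$, and suppose machine $k$ holds an unfinished $x$-small job at time $t$. Let $a$ be the earliest time such that this is so throughout $[a,t]$. The $x$-small jobs assigned to $k$ during $[a,t]$ were paid for from a balance of at most $2x$ and new earnings of at most $s_k(t-a)$. By Rule 4, the machine did exactly $s_k(t-a)$ work on them. So their remaining work is at most $2x$.

Consequently the machine holds at most three unstarted jobs of group $i$. By Rule 4 it holds at most one started job of that group. □

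THEOREM 5. *On related machines of arbitrary number and speeds, Credit is a non-migratory algorithm with total stretch at most $5256\cdot\mathrm{OPT}$.*

PROOF. Let $\Pi=\sum_i2^{-i}\int q_i(t)\,dt$. Lemma 4.2, applied to every $i$, gives
$$\Pi\le146\sum_jF_j^*\sum_{i\ge g(j)}2^{-i}=292\sum_j2^{-g(j)}F_j^*\le292\,\mathrm{OPT}.$$
A job of group $i$ has weight below $2^{1-i}$, so the stretch accumulated in the pool is at most $2\Pi$.

A machine that is running a job of group $i$ holds no job of a smaller group. By Lemma 4.4, the weight it holds is at most $\sum_{i'\ge i}4\cdot2^{1-i'}=16\cdot2^{-i}$. By Lemma 4.3, the stretch accumulated after assignment is at most $16\Pi$. The total is at most $18\Pi\le5256\,\mathrm{OPT}$. □

**Flow time:** The lemmas of this section do not use the optimality of the starred schedule, so we may take it to minimize total flow time instead. If $G$ groups are nonempty, Lemma 4.2 bounds the total time spent in the pool by $146G$ times that minimum. Lemmas 4.3 and 4.4 bound the total time spent after assignment by $4G$ times the time in the pool. So the same schedule is $O(G^2)$-competitive for total flow time, where $G$ is at most logarithmic in the ratio of the largest to the smallest size.

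## 5. CONCLUSIONS

On identical machines, an online scheduler that never migrates a job loses only a fixed amount of average stretch, however congested the system is. On related machines it loses only a fixed factor.

Several questions remain. We have not determined the exact ratios of Greedy and SRPT, and we suspect that both equal $3-1/m$. We also do not know whether some online algorithm has ratio below 3 for all $m$. Guarded Stacks relies on a central pool, and it would be interesting to know whether an additive guarantee is possible when each job must be assigned on arrival. Finally, the constant in Theorem 5 is surely far from the truth.
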